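# Dual Characterizations of Farthest and Oriented Distance Functions in Normed Spaces

Claude

*Autonomous unpublished manuscript*

Farthest distance functions to bounded sets and to compact sets, as well as oriented distance functions to proper closed convex sets, are characterized in every real normed space through conjugates and exact or approximate subdifferentials. We also determine the normed spaces in which the concavity condition of Martínez-Legaz holds for all compact sets. His criterion, supplemented by weak\* continuity, characterizes farthest distance functions to compact sets in a Banach space exactly when the space is a $c_0$-sum of planes and spaces with strictly convex dual.

*Keywords:* Farthest distance function, oriented distance function, Fenchel conjugate, extreme point, $L$-projection.

*2020 Mathematics Subject Classification:* 46B20, 46B04, 26B25.

## 1. Introduction

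Let $X\ne\{0\}$ be a real normed space. The farthest distance function to a nonempty bounded set $C\subseteq X$ is
$$F_C(x):=\sup_{c\in C}\|x-c\|.$$
The oriented distance function to a nonempty set $C\neq X$ is $\Delta_C:=d_C-d_{X\setminus C}$, where $d_C$ is the ordinary distance to $C$. For $f:X\to\mathbb R$ with Fenchel conjugate $f^*$, put
$$\eta_f(u):=\|u\|\,f^*(u/\|u\|)\quad(u\in X^*\setminus\{0\}),\qquad \eta_f(0):=0.$$
For a norm on $\mathbb R^n$ dominated by the Euclidean norm, Martínez-Legaz [11, Theorem 4.1] states that $f$ is the farthest distance function to a compact convex set if and only if

- (A) $\partial f(x)$ meets the dual unit sphere for every $x$;
- (B) $\eta_f$ is finite-valued and concave.

The statement is extended to all norms on $\mathbb R^n$ in [12, Theorem 15]. The two conditions are indeed sufficient on $\mathbb R^n$, and they are necessary for the Euclidean norm. However, (B) is not necessary in $\ell_1^3$ (Remark 3.3).

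This paper has two aims. The first is to obtain a characterization with no restriction on the norm, the dimension or the bounded set. It consists in testing both conditions at extreme points of the dual ball (Theorems 2.1 and 3.1).

The second is to find the exact range of validity of (B) for compact sets. We prove that (B) holds for all of them if and only if $X^*$ is the $\ell_1$-sum of direct integrals of spaces of dimension at most two and of a part that is strictly convex up to $L$-projections (Theorem 4.1). No completeness, separability or reflexivity is assumed. From this we obtain all Banach spaces in which (A), (B) and weak\* continuity of $\eta_f$ on the dual ball characterize farthest distance functions to compact sets (Theorem 5.1).

Condition (B) is related to separation by balls, whose connection with extreme points is studied in [4]. In finite dimensions, it holds for all compact sets exactly when $X$ is a Mazur space in the sense of Granero, Moreno and Phelps [6, 7]. In that language, the good behaviour of planes and of smooth finite-dimensional spaces, and the failure of $\ell_1^3$, go back to them. Polyhedral norms were treated by Moreno and Schneider [14], where direct sums of polygons and segments appear, as they do in [13]. The metric segments of Section 4 come from the order of Alfsen and Effros [2], and decomposition properties of the dual were used by Lima [10] to study intersections of balls. Lau [9] applied Baire category in $X$ to the subgradients of $F_C$; our category argument takes place in the dual ball.

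We write $B_*$ and $S_*$ for the unit ball and the unit sphere of $X^*$, and $E$ for the set of *extreme points* of $B_*$. The *conjugate* of $f:X\to\mathbb R$ and its *$\varepsilon$-subdifferential* are
$$f^*(u):=\sup_{x\in X}\{\langle x,u\rangle-f(x)\},\qquad \partial_\varepsilon f(x):=\{u: f(x)+f^*(u)\le\langle x,u\rangle+\varepsilon\},$$
and $\partial f:=\partial_0f$. The *support functions* of $C$ are $\sigma_C(u):=\sup_{c\in C}\langle c,u\rangle$ and $\tau_C(u):=\inf_{c\in C}\langle c,u\rangle$. We abbreviate $\eta_{F_C}$ to $\eta_C$. As in [11], we use the closed bounded convex set
$$\Gamma_f:=\{c\in X:\|x-c\|\le f(x)\ \ \forall x\in X\}=\{c\in X:\eta_f\le\langle c,\cdot\rangle\}.\tag{1.1}$$
Every vector of $X$ attains its norm at some point of $E$, so
$$F_C(x)=\sup_{u\in S_*}\{\langle x,u\rangle-\tau_C(u)\}=\sup_{e\in E}\{\langle x,e\rangle-\tau_C(e)\}.\tag{1.2}$$
In particular $\eta_C\le\tau_C$, and $|\eta_C(u)|\le F_C(0)\|u\|$.

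Sections 2 and 3 treat bounded and compact sets, respectively. Sections 4 and 5 contain the two classification theorems. Section 6 removes the Hilbert space assumption from the characterization of $\Delta_C$ in [11].

## 2. The farthest distance function to a bounded subset of a real normed space

For a positively homogeneous function, concavity means superadditivity, and we localize the latter property. We call $\eta_f$ *superadditive at* $u$ if $\eta_f(u)$ is finite and, for every $\varepsilon>0$, there is a weak\* neighbourhood $W$ of $u$ such that
$$\sum_j\eta_f(u_j)\le\eta_f(u)+\varepsilon\quad\text{for all finite families with }\sum_ju_j\in W.$$

**Theorem 2.1.** *Let $X$ be a real normed space and $f:X\to\mathbb R$. The following are equivalent:*

1. *$f=F_C$ for some nonempty bounded set $C\subseteq X$.*
2. *For every $x\in X$ and $\varepsilon>0$, the set $\partial_\varepsilon f(x)$ contains a point of $E$ at which $\eta_f$ is superadditive.*

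*In this case $f=F_{\Gamma_f}$.*

**Proof.** We begin with two claims.

*Claim 1. The function $\eta_f$ is superadditive at $u$ if and only if $\Gamma_f\neq\emptyset$ and $\eta_f(u)=\tau_{\Gamma_f}(u)$.*

For the "if" part, choose $c\in\Gamma_f$ with $\langle c,u\rangle<\eta_f(u)+\varepsilon$, take $W:=\{w:\langle c,w\rangle<\eta_f(u)+\varepsilon\}$, and use (1.1).

Conversely, the pairs $(\sum u_j,t)$ with $t\in\mathbb R$ and $t\le\sum\eta_f(u_j)$ form a convex cone $Q$, whose weak\* closure misses $(u,\eta_f(u)+2\varepsilon)$. Separation gives $c\in X$ and $\lambda\in\mathbb R$ with
$$\lambda t\le\langle c,w\rangle\quad\forall(w,t)\in Q,\qquad \lambda(\eta_f(u)+2\varepsilon)>\langle c,u\rangle.$$
Since $(u,\eta_f(u))\in Q$, we have $\lambda>0$, and we may assume $\lambda=1$. Then $c\in\Gamma_f$ and $\langle c,u\rangle<\eta_f(u)+2\varepsilon$. Together with (1.1), this proves the claim.

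*Claim 2. If $C$ is nonempty and bounded and $\tau_C|_E$ is weak\* continuous at $e\in E$, then $\eta_C(e)=\tau_C(e)$.*

We use the usual envelope argument of Choquet theory. Let $\alpha<\tau_C(e)$, and take a weak\* open set $W\ni e$ with $\tau_C\ge\alpha$ on $W\cap E$. Let $\beta\le\alpha$ be a lower bound for $\tau_C$ on $B_*$. By Milman's theorem, the weak\* closed convex hull $K$ of $B_*\setminus W$ does not contain $e$. The set
$$G:=\operatorname{conv}\big((B_*\times\{\alpha\})\cup(K\times\{\beta\})\big)$$
is weak\* compact. Hence $g(u):=\min\{t:(u,t)\in G\}$, extended by $+\infty$ outside $B_*$, is convex and weak\* lower semicontinuous (lsc). We have $g\le\tau_C$ on $E$, and $g(e)=\alpha$ because $e$ is extreme. By (1.2),
$$F_C(x)\le\sup_u\{\langle x,u\rangle-g(u)\},$$
so biconjugation gives $F_C^*\ge g$. Thus $\eta_C(e)\ge\alpha$, and the claim follows.

(1) ⇒ (2) By a theorem of Choquet, the extreme points of a compact convex set form a Baire space [1, Section I.5]. The bounded weak\* upper semicontinuous function $\tau_C|_E$ therefore has a dense set of continuity points. By (1.2), the relatively open set
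$$\{e\in E:\langle x,e\rangle-\tau_C(e)>f(x)-\varepsilon\}$$
is nonempty, so it contains such a point $e$. Claim 2 gives $\eta_f(e)=\tau_C(e)$, whence $e\in\partial_\varepsilon f(x)$. Since $C\subseteq\Gamma_f$, we have $\eta_f\le\tau_{\Gamma_f}\le\tau_C$. Claim 1 now shows that $\eta_f$ is superadditive at $e$.

(2) ⇒ (1) Given $x$ and $\varepsilon$, take $e$ as in (2). By Claim 1, $\Gamma_f\ne\emptyset$ and
$$f(x)\ge F_{\Gamma_f}(x)\ge\langle x,e\rangle-\tau_{\Gamma_f}(e)=\langle x,e\rangle-f^*(e)\ge f(x)-\varepsilon.\qquad\square$$

The set $\Gamma_{F_C}$ is the intersection of all closed balls containing $C$, so we obtain the following consequence.

**Corollary 2.2.** *In a real normed space, $C\mapsto F_C$ maps the nonempty bounded intersections of closed balls bijectively onto the functions satisfying* (2) *of Theorem* 2.1*, with inverse $f\mapsto\Gamma_f$.*

## 3. The farthest distance function to a compact subset of a real normed space

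For compact sets one can use exact subgradients and test all extreme points.

**Theorem 3.1.** *Let $X$ be a real normed space and $f:X\to\mathbb R$. The following are equivalent:*

1. *$f=F_C$ for some nonempty compact convex set $C\subseteq X$.*
2. *The function $f$ has these two properties:*
   - (a) *$\partial f(x)\cap E\ne\emptyset$ for every $x\in X$;*
   - (b) *there is a nonempty compact convex set $K\subseteq X$ such that, for every $e\in E$ and every finite family $(u_j)$ in $X^*$,*
$$\sum_j\eta_f(u_j)\le\eta_f(e)+\sigma_K\Big(\sum_ju_j-e\Big).$$

*If $X$ is finite-dimensional,* (b) *can be replaced by*

- (b′) *$\sum_j\eta_f(u_j)\le\eta_f(\sum_ju_j)$ whenever $\sum_ju_j\in E$.*

**Proof.** (1) ⇒ (2) Given $x$, choose $c\in C$ and $e\in E$ with $f(x)=\|x-c\|=\langle x-c,e\rangle$. Then $f(y)\ge\langle y-c,e\rangle=f(x)+\langle y-x,e\rangle$ for all $y$, which proves (a).

Since $\tau_C$ is weak\* continuous on $B_*$, Claim 2 gives
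$$\eta_C=\tau_C\quad\text{on }E.\tag{3.1}$$
Given $e\in E$, we can thus choose $c\in C$ with $\langle c,e\rangle=\eta_f(e)$. Then
$$\sum\eta_f(u_j)\le\Big\langle c,\sum u_j\Big\rangle=\eta_f(e)+\Big\langle c,\sum u_j-e\Big\rangle,$$
so (b) holds with $K:=C$.

(2) ⇒ (1) Put
$$\theta(w):=\sup\Big\{\sum\eta_f(u_j):\sum u_j=w\Big\}.$$
This function is superadditive and positively homogeneous, and $\theta\ge\eta_f$. Fix $x$ and $e\in\partial f(x)\cap E$, so that $\eta_f(e)=\langle x,e\rangle-f(x)$. By (b), $\theta$ is finite, and the sandwich theorem gives an affine function $\ell$ with
$$\theta\le\ell\le\eta_f(e)+\sigma_K(\cdot-e).$$
Necessarily $\ell(e)=\eta_f(e)$. The linear part of $\ell$ is dominated by $\sigma_K$. As $K$ is compact and convex, it equals $\langle c,\cdot\rangle$ for some $c\in K$.

The inequalities $\ell(0)\ge0$ and $\ell(2e)\ge2\eta_f(e)$ force $\ell(0)=0$. Hence $\ell=\langle c,\cdot\rangle$, so $c\in K\cap\Gamma_f$ and $\|x-c\|\ge\langle x-c,e\rangle=f(x)$. Therefore $f=F_{K\cap\Gamma_f}$.

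Clearly (b) implies (b′). Conversely, assume (a), (b′) and $\dim X<\infty$. For $e\in\partial f(0)\cap E$ and every $w$, we have $\theta(w)+\eta_f(e-w)\le\eta_f(e)<\infty$. Thus $\theta$ is finite, and $\theta=\tau_K$ for a nonempty compact convex set $K$. By (b′), $\theta=\eta_f$ on $E$. Now (b) follows from $\tau_K(w)\le\tau_K(e)+\sigma_K(w-e)$. $\square$

**Remark 3.2.** The examples of [11, Remark 4.2] show that neither (a) nor (b) can be omitted: $\langle\cdot,e\rangle$, with $e\in E$, satisfies only (a), and $2\|\cdot\|$ satisfies only (b). Nor can (a) be weakened to (A). On $\ell_\infty^2$, the function
$$f(x):=\max\{\|x\|_\infty,\ 1+(x_1+x_2)/2\}$$
satisfies (A). It satisfies (b) with $K=\{0\}$, since $\eta_f\le0$ with equality on $E$. But $\partial f(0)=\{(\frac12,\frac12)\}$ misses $E$.

**Remark 3.3.** In $\ell_1^3$, let $C$ be the segment from $0$ to $(0,-1,1)$. Then
$$F_C(x)=|x_1|+\max\{|x_2|+|x_3|,\ |x_2+1|+|x_3-1|\}\ge|x_1|+1,$$
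so $\eta_C(1,0,0)\le-1$. By (3.1), $\eta_C(1,1,1)=\eta_C(1,-1,-1)=0$. Hence $\eta_C$ is not concave.

Rescaling the norm does not change $\eta_C$, so this contradicts the necessity part of [11, Theorem 4.1] and [12, Theorem 15]. The proof in [11] uses $\langle u,u\rangle\ge1$ for $u\in S_*$. Among the norms considered there, only the Euclidean one has this property.

## 4. The normed spaces in which the concavity condition is necessary

In this section we determine when $\eta_C$ is concave for every compact set $C$. The *metric segment* of $u\in X^*$ is the weak\* compact convex set
$$I(u):=\{p\in X^*:\|p\|+\|u-p\|\le\|u\|\}.$$
Strict convexity of $X^*$ means that $I(u)=[0,u]$ for all $u$.

An *$L$-projection* is a linear projection $P$ on $X^*$ with $\|u\|=\|Pu\|+\|u-Pu\|$ for all $u$, and its range is an *$L$-summand*. The $L$-projections commute and form a Boolean algebra $\mathcal P$, and the closed span of any family of $L$-summands is an $L$-summand [8, Section I.1]. Clearly $Pu\in I(u)$, and an $L$-summand containing $u$ contains $I(u)$.

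Let $D(u)\subseteq I(u)$ be the norm closed convex hull of $\{Pu:P\in\mathcal P\}$. We call $u$ *$L$-rotund* if $I(u)=D(u)$. An $L$-summand is *$L$-rotund* if all its elements are. It is *planar* if it is the closed span of $\{Pa,Pb:P\in\mathcal P\}$ for two vectors $a,b$. The proof below shows that a planar summand is an $L_1$-direct integral of spaces of dimension at most two.

**Theorem 4.1.** *For a real normed space $X$, the following are equivalent:*

1. *$\eta_C$ is concave for every nonempty compact set $C\subseteq X$.*
2. *$\eta_{[0,x]}$ is concave for every $x\in X$.*
3. *$I(u+v)\subseteq I(u)+I(v)$ for all $u,v\in X^*$.*
4. *$X^*$ is the $\ell_1$-sum of an $L$-rotund $L$-summand (possibly zero) and a family (possibly empty) of planar $L$-summands.*

**Proof.** For $C=\{c_1,\dots,c_m\}$, consider
$$g(u):=\min\Big\{\sum\langle c_j,u_j\rangle:\sum u_j=u,\ \sum\|u_j\|\le1\Big\},$$
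with $g=+\infty$ outside $B_*$. This function is convex, and it is weak\* lsc by compactness. Its conjugate on $X$ is $F_C$, so $F_C^*=g$. Consequently
$$\eta_C(u)=\min\Big\{\sum\langle c_j,u_j\rangle:\sum u_j=u,\ \sum\|u_j\|=\|u\|\Big\}.\tag{4.1}$$
Since $F_{[0,x]}=F_{\{0,x\}}$, we get in particular
$$\eta_{[0,x]}(u)=\min_{p\in I(u)}\langle x,p\rangle.\tag{4.2}$$
The implication (1) ⇒ (2) is trivial, and (2) ⇔ (3) follows from (4.2) by separation.

(3) ⇒ (1) Suppose $u+v=\sum_{j=1}^m w_j$ with $\sum\|w_j\|=\|u+v\|$. Write $w_1=u_1+v_1$ with $u_1\in I(u)$ and $v_1\in I(v)$, and repeat with $(u-u_1)+(v-v_1)=\sum_{j\ge2}w_j$. We obtain $w_j=u_j+v_j$, where $(u_j)$ and $(v_j)$ are admissible in (4.1) for $u$ and $v$. Thus $\eta_C$ is superadditive when $C$ is finite. The compact case follows, because $|\eta_C-\eta_{C'}|\le\delta\|\cdot\|$ for every finite $\delta$-net $C'$ of $C$.

For the remaining implications we use a standard representation (compare [3]). Identify $\mathcal P$ with the algebra of clopen subsets of its Stone space $\Omega$. For each $u$, the additive function $P\mapsto\|Pu\|$ extends to a Radon measure $\mu_u$ on $\Omega$. The assignment $1_P\mapsto Pu$ extends to a linear isometry $T_u:L_1(\mu_u)\to X^*$. Hence
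$$D(u)=T_u(\{g:0\le g\le1\}).\tag{4.3}$$
In particular $D(u)$ is weakly compact, and thus weak\* closed.

(4) ⇒ (3) We first prove the inclusion in a normed plane. Put $w:=u+v$. The case $I(w)=[0,w]$ is trivial. Otherwise $w/\|w\|$ is interior to an edge of the unit ball. Then $I(w)$ is a parallelogram with vertices $0,a,b,w=a+b$, where $a$ and $b$ are positive multiples of the endpoints of that edge.

Given a linear functional $\varphi$, put $h(z):=\max_{I(z)}\varphi$. Let $\ell$ be the linear functional with $\ell(a)=\varphi(a)^+$ and $\ell(b)=\varphi(b)^+$. For $z=sa+tb$ with $s,t\ge0$, the set $I(z)$ contains $0,sa,tb,z$, so $\ell(z)\le h(z)$. For the other signs of $s,t$, we have $\ell(z)\le\varphi(z)^+\le h(z)$. Hence
$$h(w)=\ell(w)=\ell(u)+\ell(v)\le h(u)+h(v),$$
and the inclusion follows by separation. Passing to the quotient, it holds for every seminorm on $\mathbb R^2$.

Now let $Z$ be a planar summand generated by $a,b$, and put $\mu:=\mu_a+\mu_b$. For $\xi\in\mathbb Q^2$, let $N_\omega(\xi)$ be the density of $\mu_{\xi_1a+\xi_2b}$ with respect to $\mu$. For almost every $\omega$, this extends to a seminorm $N_\omega\le\|\cdot\|_\infty$ on $\mathbb R^2$. The assignment $1_P\xi\mapsto P(\xi_1a+\xi_2b)$ identifies $Z$ isometrically with the Banach space of classes of measurable maps $g:\Omega\to\mathbb R^2$ with
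$$\|g\|:=\int N_\omega(g(\omega))\,d\mu<\infty.$$
In this space, $p\in I(u)$ means that $p(\omega)\in I_\omega(u(\omega))$ almost everywhere, where $I_\omega$ refers to $N_\omega$.

Let $p\in I(u+v)$. For almost every $\omega$, the set
$$\{\xi\in I_\omega(u(\omega)):p(\omega)-\xi\in I_\omega(v(\omega))\}$$
is nonempty. It is the zero set of a function that is measurable in $\omega$ and continuous in $\xi$, so it admits a measurable selection $q$ [15, Chapter 14]. Then $q\in I(u)$ and $p-q\in I(v)$.

In an $L$-rotund summand, the inclusion holds because the closed convex set $I(u)+I(v)$ contains every $P(u+v)$. Metric segments in an $\ell_1$-sum are computed coordinatewise, so (3) follows.

(3) ⇒ (4) Following [2], write $u\mid v$ if $\|u+v\|=\|u\|+\|v\|$, and call such vectors *aligned*. A functional norming $u+v$ then norms every element of $I(u)$ and of $I(v)$. Therefore
$$u\mid v,\ \ p\in I(u),\ \ q\in I(v),\ \ s,t\ge0\quad\Longrightarrow\quad sp\mid tq\ \text{ and }\ p+q\in I(u+v).\tag{4.4}$$
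In particular, $p\in I(u)$ implies $I(p)\subseteq I(u)$. We use these facts freely. Write $u\perp v$ if $u\mid v$ and $u\mid(-v)$, and put $u^\perp:=\{v:u\perp v\}$.

We also need a decomposition due to Alfsen and Effros [2]. For every closed subspace $J$ and every $w\in X^*$,
$$\text{there is }w'\in I(w)\text{ with }w-w'\in J\text{ and }I(w')\cap J=\{0\}.\tag{4.5}$$
To see this, put $w_0:=w$ and $w_{n+1}:=w_n-p_n$, where $p_n\in I(w_n)\cap J$ has norm at least half the supremum of the norm on that set. Then $\sum\|p_n\|\le\|w\|$, and $w':=\lim w_n$ lies in every $I(w_n)$. Each element of $I(w')\cap J$ thus has norm at most $2\|p_n\|$ for all $n$, and so vanishes.

*Step 1. The set $\{v:u\mid v\}$ is a closed convex cone. Hence $u^\perp$ is a closed subspace.*

Only stability under sums needs proof. Let $u\mid v$ and $u\mid w$. Since $u\in I(u+v)\subseteq I(u+v+w)-I(w)$, there is $w'\in I(w)$ with $u+w'\in I(u+v+w)$. Then $u\in I(u+w')\subseteq I(u+v+w)$, that is, $u\mid(v+w)$.

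*Step 2. If $a\mid b$, every $w$ can be written as $p+q$ with $p\in I(w+a)$ and $q\in I(w-b)$, that is, with $p\mid(q+a)$ and $q\mid(p-b)$.*

Indeed, $a\in I(a+b)\subseteq I(w+a)-I(w-b)$. Write $a=r-q$ accordingly, and put $p:=w+a-r$.

*Step 3. For every $u$ there is $P_u\in\mathcal P$ with $\ker P_u=u^\perp$ and $P_uu=u$.*

Let $u\perp v$ and $w\in X^*$. Step 2 gives $w=p+q$ with $p\mid(q+u)$ and $q\mid(p+v)$. Hence
$$\|w\|+\|w+u+v\|\le\|p\|+\|q\|+\|p+v\|+\|q+u\|=\|w+u\|+\|w+v\|.$$
Replacing $(w,u,v)$ by $(w+u,-u,v)$ reverses the inequality between the outer terms. So equality holds, and each of $p,p+v$ is aligned with each of $q,q+u$.

Apply this to $(w-tu-tv,2tu,2tv)$, with $t>0$. It shows that
$$K_t:=\{p:(p\pm tv)\mid(w-p\pm tu)\text{ for all four choices of signs}\}$$
is nonempty. This set is weak\* compact, since each condition bounds a sum of two norms by a constant independent of $p$. By Step 1, $p\in K_t$ implies $(p+sv)\mid(w-p+s'u)$ whenever $|s|,|s'|\le t$. Hence the sets $K_t$ decrease and have a common point $p$.

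Taking $s=s'=0$ gives $p\in I(w)$. Taking $s=0$, dividing the second vector by $|s'|$ and letting $s'\to\pm\infty$ gives $p\perp u$. Similarly, $(w-p)\perp v$.

Consequently, if $I(w)\cap u^\perp=\{0\}$, then $w$ belongs to the closed subspace $M:=\bigcap_{v\in u^\perp}v^\perp$. By (4.5), $X^*=M+u^\perp$. This is an $\ell_1$-sum by the definition of $M$, and $u\in M$. Let $P_u$ be the projection onto $M$.

For the next steps, put $H(u):=\operatorname{span}I(u)$. By (3), a finite sum of such subspaces contains $I(w)$ whenever it contains $w$. Call $a,b$ *disjoint* if $a\mid b$ and $I(a)\cap I(b)=\{0\}$. In that case, any $a'\in I(ta)$ and $b'\in I(tb)$, with $t>0$, are also disjoint.

*Step 4. Let $a,b$ be disjoint. Then $H(a)\cap H(b)=\{0\}$, and*
$$b\mid r,\quad a\in I(b+r)\quad\Longrightarrow\quad a\in I(r).\tag{4.6}$$

For (4.6), write $a=b'+r'$ with $b'\in I(b)$ and $r'\in I(r)$. Since $b'\mid r'$, we have $b'\in I(a)\cap I(b)=\{0\}$.

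An element of $H(a)\cap H(b)$ has the form $a_1-a_2=b_1-b_2$, with $a_i\in I(ta)$ and $b_i\in I(tb)$ for some $t>0$. Then $a_1\in I(a_1+b_2)=I(b_1+a_2)$, so $a_1\in I(a_2)$ by (4.6). Symmetrically $a_2\in I(a_1)$, whence $a_1=a_2$.

*Step 5. Suppose that $a\mid b$, $P_aw=w$ and $H(a)\cap(H(w)+H(b))=\{0\}$. Then $w=p-r$, where*
$$p\mid(-r),\qquad p\mid a,\qquad p\mid b,\qquad r\mid b.$$

For $t>0$, Step 2 gives $w=p+q$ with $p\in I(w+ta)$ and $q\in I(w-tb)$. By (3), $p=w'+a'$ with $w'\in I(w)$ and $a'\in H(a)$. As $a'=w-q-w'\in H(w)+H(b)$, we get $a'=0$. Therefore the weak\* compact sets
$$\{p\in I(w)\cap I(w+ta):w-p\in I(w-tb)\}$$
are nonempty. They decrease in $t$ by Step 1. Taking a common point and letting $t\to\infty$ as before, we obtain
$$w=p+q,\qquad p\mid q,\qquad p\mid a,\qquad q\mid(-b).$$

Since $H(-p)\subseteq H(w)$, the same argument gives $-p=p_1+q_1$ with $p_1\mid q_1$, $p_1\mid a$ and $q_1\mid(-b)$. Now $-p_1\in I(p)$, so $(-p_1)\mid a$, and hence $p_1\in\ker P_a$. But $-p_1\in I(w)\subseteq\operatorname{ran}P_a$. Thus $p_1=0$ and $p\mid b$. Take $r:=-q$.

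*Step 6. Suppose that $a,b$ are disjoint, that $z$ and $a+b$ are disjoint, and that $P_z(a+b)=a+b$. Then $a\perp b$.*

By Step 4, we may apply Step 5 to the pair $(z,a+b)$ and the vector $a-b\in H(a+b)$. We get $a-b=p-r$, where $p\mid(-r)$ and both $p$ and $r$ are aligned with $a+b$. In particular, both are aligned with $a$ and with $b$. Hence $a,b\in I(a+r)=I(b+p)$, and (4.6) gives $a\in I(p)$ and $b\in I(r)$. It follows that $a\mid(-b)$.

*Step 7. If $a,b$ are disjoint and $P_a=P_b$, then $a$ and $b$ are $L$-rotund. If $u$ is not $L$-rotund, then $I(u)$ contains such a pair with $P_a\ne0$.*

Suppose that $u$ is not $L$-rotund. Since $D(u)$ is weak\* closed, the Krein–Milman theorem gives an extreme point $a$ of $I(u)$ outside $D(u)$. Put $b:=u-a$. If $z\in I(a)\cap I(b)$, then $a\pm z\in I(u)$ by (4.4), so $z=0$. Thus $a,b$ are disjoint. Moreover $a\not\perp b$, since otherwise $a=P_au\in D(u)$.

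By Step 6, such a vector $u$ cannot be disjoint from any $z$ with $P_zu=u$. This proves the first assertion.

For the second, put $Q:=P_aP_b$. Then $Qb=P_ab\neq0$, and $Qa,Qb\in I(u)$ are disjoint. The subspace $(Qa)^\perp$ contains $\ker Q$. If $v\in\operatorname{ran}Q$ and $v\perp Qa$, then $v\perp a$, because also $v\perp(a-Qa)$. Hence $v=P_av=0$. So $(Qa)^\perp=\ker Q$. Commuting projections with the same kernel coincide, and therefore $P_{Qa}=Q$. Likewise $P_{Qb}=Q$, and $Qa,Qb$ is the required pair.

*Step 8. If $a,b$ are disjoint and $P_a=P_b=Q$, then $\operatorname{ran}Q$ is planar.*

As $a$ and $b$ are $L$-rotund, it suffices to prove that $J:=H(a)+H(b)$ is dense in $\operatorname{ran}Q$. Suppose it is not. Applying (4.5) to $\overline J$, we find $w\in\operatorname{ran}Q\setminus\{0\}$ with $I(w)\cap J=\{0\}$. By Step 7, after replacing $w$ with a nonzero element of $I(w)$, we may assume that $w$ is $L$-rotund.

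By (4.3), each element of $H(w)$ is $T_wg$ for a bounded function $g$. If $T_wg\in J$, then $T_wg^+$ and $-T_wg^-$ belong to $I(T_wg)\subseteq J$. They are multiples of elements of $I(w)$, so they vanish. Thus $H(w)\cap J=\{0\}$.

In view of Step 4, Step 5 now applies to both $w$ and $-w$. If it gave $p=0$ in both cases, we would have $w\perp b$, which is impossible. Hence some nonzero $z\in H(w)$ is aligned with $a$ and with $b$. By Step 1, $z\mid(a+b)$. Since $H(w)\cap J=\{0\}$, the vectors $z$ and $a+b$ are disjoint.

Step 6, applied to $P_za$, $P_zb$ and $z$, gives $P_za\perp P_zb$. Also $P_za\perp(b-P_zb)$, so $P_za\in b^\perp=\ker Q$. As $P_za\in\operatorname{ran}Q$, we get $P_za=0$, that is, $z\perp a$. Then $z\in\ker Q\cap\operatorname{ran}Q$, a contradiction.

To finish, take a maximal family of nonzero $L$-projections with planar ranges and pairwise zero products. The closed span $Z$ of their ranges is their $\ell_1$-sum, and it is an $L$-summand. Let $Y$ be the complementary summand. If some $u\in Y$ were not $L$-rotund, Steps 7 and 8 would give $a\in Y$ such that $P_a$ is nonzero and has planar range. Since $Z\subseteq a^\perp=\ker P_a$, this would contradict maximality. Hence $Y$ is $L$-rotund. $\square$

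**Remark 4.2.** The conditions of Theorem 4.1 hold whenever $X^*$ is an $L_1$-space, since then $I(u)=\{gu:0\le g\le1\}$. They do not imply weak\* continuity of $\eta_C$ on $B_*$. In $C[0,1]$, formula (4.2) gives $\eta_{[0,\mathbf 1]}(u)=-\|u^-\|$, where $\mathbf 1$ is the constant function. This equals $-\frac12$ along the weak\* null sequence of measures $(\delta_{1/n}-\delta_0)/2$.

## 5. The farthest distance function to a compact subset of a $c_0$-sum

In infinite dimensions, (A) and (B) do not ensure compactness of the set, as $\|\cdot\|+1$ on a Hilbert space shows. We therefore use the following condition, which reduces to (B) in finite dimensions:

- (B′) $\eta_f$ is finite-valued and concave, and its restriction to $B_*$ is weak\* continuous.

**Theorem 5.1.** *For a real Banach space $X$, the following are equivalent:*

1. *The functions $f:X\to\mathbb R$ satisfying* (A) *and* (B′) *are exactly the farthest distance functions to nonempty compact convex sets.*
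2. *$X$ is linearly isometric to the $c_0$-sum of a family of Banach spaces, each of which is two-dimensional or has a strictly convex dual.*

**Proof.** By the Arzelà–Ascoli theorem, a bounded set $C\subseteq X$ is relatively compact provided that
$$\sup_{c\in C}|\langle c,u\rangle|\to0\quad\text{as }u\to0\text{ weak* in }B_*.\tag{5.1}$$
Let $f$ satisfy (A) and (B′). By the Krein–Šmulian theorem, the sublinear function $-\eta_f$ is weak\* lsc. Hence $C:=\Gamma_f$ is nonempty and $\eta_f=\tau_C$. By (B′), this set satisfies (5.1), so it is compact. By (A) and (1.2),
$$f(x)=\max_{u\in S_*}\{\langle x,u\rangle-f^*(u)\}=F_C(x).$$
Conversely, Theorem 3.1 shows that $F_C$ satisfies (A) for every nonempty compact convex set $C$. Thus (1) says precisely that all these functions $F_C$ satisfy (B′).

(1) ⇒ (2) For $x\in X$ and $P\in\mathcal P$, formula (4.2) gives
$$|\langle x,Pu\rangle|\le\max\{-\eta_{[0,x]}(u),-\eta_{[0,-x]}(u)\}.$$
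The right-hand side tends to $0$ as $u\to0$ weak\* in $B_*$. By the Krein–Šmulian theorem, the functional $u\mapsto\langle x,Pu\rangle$ is represented by a vector $P_*x\in X$. Thus $P$ is the adjoint of a contractive projection $P_*$. By (5.1), the set $\{P_*x:P\in\mathcal P\}$ is relatively compact.

The conditions of Theorem 4.1 hold, so the projections $P_u$ of Step 3 are available. For $e\in E$ we have $I(e)=[0,e]$, so $Pe\in\{0,e\}$ for all $P\in\mathcal P$. If $P_e=P+P'$ with $P,P'\in\mathcal P$ and $PP'=0$, one of the two, say $P$, annihilates $e$. Then $\operatorname{ran}P\subseteq e^\perp=\ker P_e$, so $P=0$. Hence $P_e$ is an atom of $\mathcal P$.

Let $(P_i)$ be the distinct atoms obtained in this way. Put $X_i:=(P_i)_*X$ and $x_i:=(P_i)_*x$. Each $e\in E$ lies in the range of some $P_i$, so $\|x\|=\sup_i\|x_i\|$. In particular,
$$\|x_i-x_j\|=\max\{\|x_i\|,\|x_j\|\}\qquad(i\ne j).$$
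By relative compactness, only finitely many of the numbers $\|x_i\|$ exceed any given $\delta>0$. Thus $x\mapsto(x_i)$ is an isometry into the $c_0$-sum of the $X_i$. Its range is closed and contains all finitely supported families, so it is onto.

Finally, $X_i^*$ is isometric to $\operatorname{ran}P_i$. Since $PP_i\in\{0,P_i\}$ for all $P\in\mathcal P$, this range lies in one of the summands of Theorem 4.1(4). If that summand is the $L$-rotund one, then $I(u)=[0,u]$ on $\operatorname{ran}P_i$, which is therefore strictly convex. If it is planar and generated by $a,b$, then $\operatorname{ran}P_i$ is spanned by $P_ia$ and $P_ib$. It is then two-dimensional, or one-dimensional and hence strictly convex.

(2) ⇒ (1) Let $X$ be the $c_0$-sum of the spaces $X_i$, so that $X^*$ is the $\ell_1$-sum of their duals. Let $C_i$ be the coordinate projections of a nonempty compact set $C$. Then
$$\eta_C(u)=\sum_i\eta_{C_i}(u_i).$$
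This follows from (4.1) when $C$ is finite, and by approximation in general.

Each term is concave and weak\* continuous on $B_*$. If $X_i^*$ is strictly convex, this holds because $\eta_{C_i}=\tau_{C_i}$ by (3.1). If $X_i$ is a plane, it follows from Theorem 4.1 and the continuity of finite concave functions on $\mathbb R^2$. Moreover $|\eta_{C_i}(u_i)|\le F_{C_i}(0)\|u_i\|$, and the family $(F_{C_i}(0))_i$ vanishes at infinity because $C$ is compact. The series therefore converges uniformly on $B_*$, which proves (B′). $\square$

**Corollary 5.2.** *For a norm on $\mathbb R^n$, conditions* (A) *and* (B) *characterize the farthest distance functions to nonempty compact convex sets if and only if the space is an $\ell_\infty$-sum of planes and smooth spaces.*

The bijection stated in [11, Corollary 4.3] requires more.

**Corollary 5.3.** *In a real Banach space $X$, the map $C\mapsto F_C$ is a bijection from the nonempty compact convex sets onto the functions satisfying* (A) *and* (B′) *if and only if $X^*$ is strictly convex.*

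**Proof.** If $X^*$ is strictly convex, Theorem 5.1 applies, and $\eta_C=\tau_C$ determines $C$.

Conversely, assume that the map is a bijection, and let $C=[0,x]$. The first part of the proof of Theorem 5.1 gives a compact convex set $C'$ with $F_{C'}=F_C$ and $\eta_C=\tau_{C'}$. By injectivity, $C'=C$. Thus (4.2) reads
$$\min_{p\in I(u)}\langle x,p\rangle=\min\{0,\langle x,u\rangle\}\qquad\forall x\in X,$$
so $I(u)=[0,u]$ for every $u$. $\square$

## 6. The oriented distance function to a closed convex subset of a real normed space

Approximate subgradients also give a version of [11, Theorem 3.1] for arbitrary norms.

**Theorem 6.1.** *Let $X$ be a real normed space and $f:X\to\mathbb R$. The following are equivalent:*

1. *$f=\Delta_C$ for some nonempty closed convex set $C\ne X$.*
2. *The function $f$ has these two properties:*
   - (a) *$\partial_\varepsilon f(x)\cap S_*\ne\emptyset$ for every $x\in X$ and $\varepsilon>0$;*
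   - (b) *$\eta_f$ is convex and weak\* lsc.*

**Proof.** For $C$ as in (1), we have the known formula (see [5] for $\mathbb R^n$)
$$\Delta_C(x)=\sup_{u\in S_*}\{\langle x,u\rangle-\sigma_C(u)\}.\tag{6.1}$$
For $x\notin C$, it follows by separating $C$ from the open ball with center $x$ and radius $d_C(x)$. For $x\in C$, it holds because the closed ball with center $x$ and radius $r\ge0$ lies in $C$ exactly when $\langle x,u\rangle+r\le\sigma_C(u)$ for all $u\in S_*$.

(1) ⇒ (2) By (6.1), $f^*\le\sigma_C$ on $S_*$. Since $f\le0$ on $C$, also $f^*\ge\sigma_C$. Hence $\eta_f=\sigma_C$, which gives (b), and (6.1) gives (a).

(2) ⇒ (1) By (b), $\eta_f=\sigma_C$ for a nonempty closed convex set $C\subseteq X$. By (a), $\sigma_C$ is finite somewhere on $S_*$, so $C\ne X$. Again by (a), $f$ equals the right-hand side of (6.1). $\square$

**Remark 6.2.** One cannot take $\varepsilon=0$ in (a), even in a Hilbert space, so [11, Theorem 3.1] needs this modification in infinite dimensions. The set $C:=\{x\in\ell_2:|x_n|\le1/n\ \ \forall n\}$ has empty interior, so $\Delta_C=d_C$. Every subgradient at $0$ is nonpositive on $C$, and hence $\partial\Delta_C(0)=\{0\}$.
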